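\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\tto}{\Rightarrow}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\musc}{\mu_{\mathrm{sc}}}
\newcommand{\w}{w_{ij}}

\DeclareMathOperator{\E}{\mathbf{E}}
\let\P\relax
\DeclareMathOperator{\P}{\mathbf{P}}
\let\Re\relax
\DeclareMathOperator{\Re}{Re}
\let\Im\relax
\DeclareMathOperator{\Im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\irr}{irr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
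\numberwithin{equation}{section}

\begin{document}
\title[A one-interval criterion for the semicircle law]{A Sharp One-Interval
Criterion for the Semicircle Law under the Lindeberg Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Hermitian random matrices whose entries are independent and centered
and satisfy the Lindeberg condition, with no further restriction on the
variances. Asymptotically at most one sixth of the eigenvalues lie in
$[1,\sqrt3]$, and the semicircle law holds if and only if this proportion tends
to one sixth. Up to universal constants and a vanishing error, the shortfall
equals an explicit measure of the irregularity of the row variances.
The proof rests on a theorem about centered matrix-valued semicircular elements
of arbitrary covariance. Their singular value quantiles, divided by the
Marchenko--Pastur quantiles, form a nondecreasing function. For bounded aspect
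ratios, we determine the order of its small relative increments over any fixed
interior interval, uniformly in the dimension.
\end{abstract}
\maketitle

\section{Introduction}

A \emph{Hermitian Wigner ensemble} is a sequence $(W_n)_{n\in\N}$ in which
$W_n=(\w)_{i,j=1}^n$ is a random Hermitian matrix with independent entries on
and above the diagonal. We write $\mu_{W_n}$ for the empirical distribution of
its eigenvalues, $\E\mu_{W_n}$ for the mean of this measure, and $\tto$ for
weak convergence. The semicircle distribution is
\[ \musc(dx):=\frac1{2\pi}\sqrt{(4-x^2)_+}\,dx. \]
Our assumptions on the entries will be
\begin{gather}
\frac1n\sum_{i,j}\bigl|\E[\w;|\w|\le1]\bigr|^2\to0, \label{eq:zero}\\
\frac1n\sum_{i,j}\P(|\w|>\eps)\to0\qquad\text{for all $\eps>0$.}\label{eq:lind}
\end{gather}
Both hold for centered entries that satisfy the Lindeberg condition
$n^{-1}\sum_{i,j}\E[|\w|^2;|\w|>\eps]\to0$ for all $\eps>0$.
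The \emph{variance profile} of $W_n$ is the matrix $S_n$ with entries
\[ s_{ij}:=\E[|\w|^2;|\w|\le1]. \]

For constant profiles, convergence to $\musc$ goes back to Wigner \cite{Wig58}
and Pastur \cite{Pas73}. G\"otze, Naumov, and Tikhomirov \cite{GNT15} treated
profiles whose row sums are bounded and close to $1$ on average. Chin removed
the boundedness and proved a converse.

\begin{theorem}[characterization by row sums, {\cite[Theorem 1.8]{Chi21}}]
\label{thm:chin}
Let $(W_n)_{n\in\N}$ be a Hermitian Wigner ensemble satisfying \eqref{eq:zero},
\eqref{eq:lind}, and
\begin{equation}\label{eq:margin}
\frac1n\sum_{i\in J_n}\sum_{j=1}^ns_{ij}\to0
\qquad\text{whenever $|J_n|/n\to0$.}
\end{equation}
Then $\E\mu_{W_n}\tto\musc$ if and only if
$n^{-1}\sum_i|\sum_js_{ij}-1|\to0$.
\end{theorem}

The reason for the necessity is an extremal property. When the entries are
small and the row sums are bounded, the fourth moment of a limiting spectral
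distribution is at least twice the square of the second, and equality forces
the row sums to be asymptotically constant. This raises the question of how
far the extremality of $\musc$ goes. We show that it is present at every
nonzero point inside the spectrum. As a result, a single eigenvalue count
decides whether the semicircle law holds.

For a symmetric $n\times n$ matrix $S=(s_{ij})$ with nonnegative entries,
define the \emph{irregularity}
\begin{equation}\label{eq:irr_S}
\irr(S):=\frac1n\min_{K\subset\{1,\ldots,n\}}
\biggl[n-|K|+\sum_{i\in K}\Bigl(\sum_{j\in K}s_{ij}-1\Bigr)^2\biggr].
\end{equation}
Thus we may delete a row and the matching column at unit cost, and then we pay
for the squared deviations of the remaining row sums.

\begin{theorem}[one-interval criterion]\label{thm:interval}
There are universal constants $c,C>0$ such that every Hermitian Wigner ensemble
with \eqref{eq:zero} and \eqref{eq:lind} satisfies
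\begin{equation}\label{eq:interval}
c\irr(S_n)-o(1)\le\frac16-\E\mu_{W_n}\bigl([1,\sqrt3]\bigr)
\le C\irr(S_n)+o(1).
\end{equation}
For such an ensemble, the following are equivalent:
\begin{enumerate}
\item $\E\mu_{W_n}\tto\musc$.
\item $\E\mu_{W_n}([1,\sqrt3])\to1/6$.
\item $\irr(S_n)\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item We assume neither \eqref{eq:margin} nor the tightness of
$(\E\mu_{W_n})_{n\in\N}$. Under \eqref{eq:margin}, condition (3) is equivalent
to the condition in Theorem~\ref{thm:chin}. In one direction use the
Cauchy--Schwarz inequality, and in the other delete the rows whose sum
exceeds $2$.
\item The proof covers every interval $[x_1,x_2]$ with $0<x_1<x_2$ and
$x_1^2+x_2^2=4$. Then $1/6$ is replaced by $\musc([x_1,x_2])$, and $c,C$ depend
on the interval.
\item By the concentration inequality \cite[Lemma C.2]{BCC11}, the theorem also
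holds almost surely with $\mu_{W_n}$ in place of $\E\mu_{W_n}$.
\item Neither hypothesis can be omitted. A diagonal matrix with independent
uniform entries $\pm3/2$ satisfies \eqref{eq:zero}. A deterministic symmetric
orthogonal matrix with entries $O(n^{-1/2})$, multiplied by $3/2$, satisfies
\eqref{eq:lind}. Each has about half of its eigenvalues in $[1,\sqrt3]$.
\end{enumerate}
\end{remark}

Behind Theorem~\ref{thm:interval} are nonasymptotic inequalities that also
apply to rectangular matrices and to correlated entries. We state them in the
language of free probability; see \cite{MS17} for background. Let
$\bs_1,\ldots,\bs_m$ be free standard semicircular elements of a von Neumann
algebra with faithful normal tracial state $\tau$. Let $A_1,\ldots,A_m$ be
arbitrary complex $p\times q$ matrices, where $p\le q$. We call
\[ X=\sum_{k=1}^mA_k\otimes\bs_k \]
a \emph{semicircular matrix} of aspect ratio $y=p/q$. It is centered by
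definition. Its singular value distribution $\nu_X$ is the distribution of
$(XX^*)^{1/2}$ under $p^{-1}\Tr\otimes\,\tau$. For example, a $p\times q$
variance profile $S$ gives the semicircular matrix
\[ X_S:=\sum_{i,j}\sqrt{s_{ij}}\,e_{ij}\otimes\bc_{ij}, \]
where the $e_{ij}$ are the matrix units and the
$\bc_{ij}=(\bs_{ij}+\ii\bs_{ij}')/\sqrt2$ are free circular elements. If all
$s_{ij}$ equal $1/q$, then $\nu_{X_S}$ is the Marchenko--Pastur distribution
for singular values. We denote it by $\nu_y$. Its density on
$(1-\sqrt y,1+\sqrt y)$ is
\begin{equation}\label{eq:mp}
\rho_y(x):=\frac{d_y(x)}{\pi yx},\qquad
d_y(x):=\sqrt{4x^2-(x^2+1-y)^2}.
\end{equation}
In particular, $\nu_1$ is the image of $\musc$ under $x\mapsto|x|$.

The quantile function of a probability measure $\nu$ on $[0,\infty]$ is
$Q_\nu(u):=\inf\{x:\nu([0,x])\ge u\}$ for $0<u<1$. We abbreviate
$Q_{\nu_X}$ and $Q_{\nu_y}$ to $Q_X$ and $Q_y$, and put
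\[ r_X(u):=\frac{Q_X(u)}{Q_y(u)}. \]

\begin{theorem}[comparison of quantiles]\label{thm:compare}
For every semicircular matrix $X$, the function $r_X$ is nondecreasing on
$(0,1)$.
\end{theorem}

So no choice of variances or correlations brings two positive quantiles closer
together, in ratio, than they are for $\nu_y$. In the terminology of
\cite{SS07}, $\nu_y$ is below $\nu_X$ in the star order.

To obtain a criterion for convergence, we need to know by how much $r_X$
increases. Let $\cA:=M_p(\C)\oplus M_q(\C)$, and write its elements as
$Z=Z_1\oplus Z_2$. Put $R:=I_p\oplus yI_q$, and define the \emph{covariance
map} of $X$ by
\[ \cS(Z):=\sum_kA_kZ_2A_k^*\ \oplus\ \sum_kA_k^*Z_1A_k. \]
For $X=X_S$, the matrix $\cS(I)$ is diagonal and lists the row and column sums
of $S$. The analogue of \eqref{eq:irr_S} is
\begin{equation}\label{eq:irr_X}
\irr(X):=\frac1p\min_\Pi
\Bigl[\rank(I-\Pi)+\bigl\|\Pi(\cS(\Pi)-R)\Pi\bigr\|_2^2\Bigr],
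\end{equation}
where $\Pi$ runs over the orthogonal projections in $\cA$ and
$\|Z\|_2^2:=\Tr Z^*Z$. Observe that $\irr(X)\le1+1/y$, and that $\irr(X)=0$ if
and only if $\cS(I)=R$.

\begin{theorem}[two-sided stability]\label{thm:stable}
Let $0<y_0\le1$ and $0<u<v<1$. There are $c,C>0$, depending only on $y_0,u,v$,
such that every semicircular matrix $X$ of aspect ratio at least $y_0$, scaled
so that $r_X(u)=1$, satisfies
\[ c\irr(X)\le\min\{r_X(v)-1,\,1\}\le C\irr(X). \]
\end{theorem}

These two theorems have the following consequence for rectangular random
matrices. Here $\nu_{Y}$ is the empirical distribution of the $p$ singular
values of a $p\times q$ matrix $Y$, and limits are taken among probability
measures on the compact space $[0,\infty]$.

\begin{corollary}[two-point criterion]\label{cor:mp}
Let $Y_n$ be a random $p_n\times q_n$ matrix, where $p_n\le q_n$ and
$p_n/q_n\to y\in(0,1]$. Assume one of the following:
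\begin{itemize}
\item[(a)] The entries of $Y_n$ are independent and satisfy \eqref{eq:zero} and
\eqref{eq:lind} with $1/p_n$ in place of $1/n$. Let $X_n:=X_{S_n}$, where $S_n$
is the variance profile of $Y_n$.
\item[(b)] $Y_n=\sum_kg_kA_k$ for independent real standard normal $g_k$ and
matrices $A_k$ depending on $n$, and
$\|\cS(I)\|\,\|\mathrm{Cov}(Y_n)\|\to0$, where $\mathrm{Cov}(Y_n)$ is the
covariance matrix of the $p_nq_n$ entries. Let $X_n:=\sum_kA_k\otimes\bs_k$.
\end{itemize}
Then $Q_\nu/Q_y$ is nondecreasing for every limit point $\nu$ of
$(\E\nu_{Y_n})_{n\in\N}$, and the following are equivalent:
\begin{enumerate}
\item $\E\nu_{Y_n}\tto\nu_y$.
\item $\E\nu_{Y_n}([0,x])\to\nu_y([0,x])$ for two distinct points
$x\in(1-\sqrt y,1+\sqrt y)$.
\item $\irr(X_n)\to0$.
\end{enumerate}
In case \textup{(a)}, this remains true if only diagonal $\Pi$ are allowed in
\eqref{eq:irr_X}.
\end{corollary}

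Let us describe the closest earlier work besides \cite{Chi21}. That a
self-adjoint operator-valued semicircular element with unital covariance map
has distribution $\musc$ is shown in \cite{NSS02}. The distributions arising
from general covariance maps are analyzed in \cite{AEK19a,AEK19b,AEK20}.
In particular, \cite[Proposition 2.1]{AEK20} bounds their densities by
$2/(\pi|x|)$ in the centered case. Our Lemma~\ref{lem:density} replaces this
with the best possible bound at each quantile, together with a remainder term.
Brailovskaya and van Handel \cite{BvH24} prove an extremal principle of a
different kind: given upper bounds on the variances and on their row and
column sums, Gaussian matrices with i.i.d.\ entries maximize the even moments.

Several of our tools are borrowed. The factorization of the Cauchy transform
in Section~\ref{sec:dyson} is the one underlying the balanced polar
decomposition of \cite{AEK19b}. Formulas for the logarithmic potential like
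\eqref{eq:potential} are known \cite{HLN07,Kar26}, and \eqref{eq:count} is the
counterpart inside the spectrum of the band mass formula
\cite[Proposition 2.6]{AEK20}. The use of the second and fourth moments in
Section~\ref{sec:suff} is taken from \cite{Chi21}. The main new step is the
inequality of Section~\ref{sec:compare}.

The paper proceeds as follows. Section~\ref{sec:dyson} expresses both the
density and the distribution function of $\nu_X$ at a point through the
eigenvalues of one Hermitian matrix. Section~\ref{sec:compare} compares these
two expressions and proves Theorem~\ref{thm:compare}. Sections~\ref{sec:nec}
and~\ref{sec:suff} show that small irregularity is necessary and sufficient for
a small increment of $r_X$, which gives Theorem~\ref{thm:stable}.
Section~\ref{sec:interval} derives Theorem~\ref{thm:interval} and
Corollary~\ref{cor:mp}. The passage from random matrices to semicircular
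matrices needs a resolvent estimate that is uniform in the row sums of the
profile. We prove it in Appendix~\ref{app:resolvent} and apply it in
Appendix~\ref{app:reduct}.

\section{The Dyson equation on the real line}\label{sec:dyson}

Fix a semicircular matrix $X$, and let $N:=p+q$. The map $\cS$ is completely
positive. It is also \emph{symmetric}, meaning that
$\Tr Z\cS(Z')=\Tr Z'\cS(Z)$. For a matrix $Z$ we write
$\Re Z=(Z+Z^*)/2$ and $\Im Z=(Z-Z^*)/2\ii$. Put
\[ H:=\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\qquad
G(z):=(\mathrm{id}\otimes\tau)\bigl[(z-H)^{-1}\bigr]\quad(\Im z>0). \]
Then $\Im G(z)$ is negative definite. The odd moments of a semicircular family
vanish and the even powers of $H$ are block diagonal, so $G(z)\in\cA$ and
\begin{equation}\label{eq:traces}
\Tr G_1(z)=p\int\frac{z}{z^2-x^2}\,\nu_X(dx),\qquad
\Tr G_2(z)=\Tr G_1(z)+\frac{q-p}z.
\end{equation}
We use the standard fact that $G(z)$ is the unique solution with negative
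definite imaginary part of the \emph{Dyson equation}
\begin{equation}\label{eq:dyson}
G(z)^{-1}=z-\cS(G(z));
\end{equation}
see \cite{HRS07} and \cite[Chapter 9]{MS17}. If $X=X_S$, then $\cS$ takes
diagonal values, so $G(z)$ is diagonal. If $S$ is also symmetric, then
$G_1(z)=G_2(z)$ by uniqueness.

Call $X$ \emph{nondegenerate} if for some $\kappa>0$ we have
\begin{equation}\label{eq:nondeg}
\cS(Z)\ge\kappa\bigl((\Tr Z_2)I_p\oplus(\Tr Z_1)I_q\bigr)
\qquad\text{for all $Z\ge0$ in $\cA$.}
\end{equation}
Any $X$ is approximated by the nondegenerate semicircular matrices
\begin{equation}\label{eq:perturb}
X^\kappa:=X+\sqrt\kappa\sum_{i,j}e_{ij}\otimes\bc_{ij}',
\end{equation}
where the $\bc'_{ij}$ are new free circular elements. As $\kappa\to0$ we have
$\|X^\kappa-X\|\to0$. Hence $Q_{X^\kappa}\to Q_X$ uniformly, by Weyl's
inequality for generalized singular values \cite{FK86}. None of our final
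constants will depend on $\kappa$.

Throughout, let $\theta(t):=\pi/2-\arctan t\in(0,\pi)$.

\begin{lemma}[boundary values]\label{lem:boundary}
If $X$ is nondegenerate, then $\nu_X$ has a bounded density $\rho$.
Call $E>0$ \emph{good} if
\[ \lim_{\eta\downarrow0}-\Im\Tr G_1(E+\ii\eta)=\frac\pi2p\rho(E)>0. \]
Almost every $E$ with $\rho(E)>0$ is good. If $E$ is good, then
$G(E+\ii\eta)$ has a limit point as $\eta\downarrow0$ of the form
\[ G=V^{1/2}(T-\ii)V^{1/2},\qquad V,T\in\cA,\quad V>0,\quad T=T^*. \]
With $B:=(I+T^2)^{-1}$ and $\cK(Z):=V^{1/2}\cS(V^{1/2}ZV^{1/2})V^{1/2}$,
we have
\begin{gather}
\cK(I)=B,\qquad \cK(T)+TB=EV,\label{eq:K}\\
\Tr TB=\frac\pi2pE\rho(E),\label{eq:dens}\\
\Tr\theta(T)-\Tr TB=\pi p\,\nu_X((E,\infty)).\label{eq:count}
\end{gather}
\end{lemma}

\begin{proof}
For $\Im z>0$, put $V:=-\Im G(z)$ and $T:=V^{-1/2}(\Re G(z))V^{-1/2}$, and
define $B$ and $\cK$ as above. Multiplying \eqref{eq:dyson} by $V^{1/2}$ on
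both sides gives
\begin{equation}\label{eq:balanced}
(T+\ii)B=zV-\cK(T)+\ii\cK(I).
\end{equation}
Taking imaginary parts, we find $\cK(I)\le B\le I$, so $\Tr V\cS(V)\le N$.
Since $\Tr V_2\ge\Tr V_1$ by \eqref{eq:traces}, the bound \eqref{eq:nondeg}
yields $2\kappa(\Tr V_1)^2\le N$. Now $\Tr V_1/(\pi p)$ is the Poisson integral
of the symmetrization of $\nu_X$. Therefore $\nu_X$ has a bounded density, and
the claim about almost every $E$ is Fatou's theorem.

Let $E$ be good and $z=E+\ii\eta$. Then
$\Im G(z)^{-1}\ge\cS(V)\ge\kappa(\Tr V_1)I$ stays bounded away from zero as
$\eta\downarrow0$. So $G(z)$ stays bounded and has a limit point $G$. This
matrix satisfies $G(E-\cS(G))=I$ and $\Im G^{-1}>0$, whence
$-\Im G=G(\Im G^{-1})G^*>0$. Thus $G$ has the stated form, and
\eqref{eq:balanced} holds with $z=E$. Its imaginary and real parts are
\eqref{eq:K}. Because $\cK$ is symmetric, $\Tr\cK(T)=\Tr TB$. So
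$2\Tr TB=E\Tr V=\pi pE\rho(E)$, which is \eqref{eq:dens}.

Let $\mu$ be the distribution of $H$ under $\Tr\otimes\,\tau$, a measure of
total mass $N$. With principal logarithms, we claim that
\begin{equation}\label{eq:potential}
\int\log(z-x)\,\mu(dx)=-\Tr\log G(z)+\frac12\bigl(z\Tr G(z)-N\bigr).
\end{equation}
By \eqref{eq:dyson}, $z\Tr G-N=\Tr G\cS(G)$. Differentiating gives
$\Tr G+z\Tr G'=2\Tr G'\cS(G)$. Hence the derivative of the right side of
\eqref{eq:potential} is
\[ -z\Tr G'+\Tr G'\cS(G)+\frac12(\Tr G+z\Tr G')=\Tr G. \]
This is also the derivative of the left side. The difference of the two sides
tends to $0$ as $z\to\ii\infty$, since $zG(z)\to I$. The claim follows.

Taking imaginary parts in \eqref{eq:potential} and passing to the limit point,
we get
\[ \pi p\,\nu_X((E,\infty))=-\Im\Tr\log G-\frac E2\Tr V. \]
For $0\le s\le1$, the matrix $V^{s/2}(T-\ii)V^{s/2}$ has its spectrum in the
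open lower half-plane, and the argument of its determinant does not depend on
$s$. So $\Im\Tr\log$ is continuous and constant modulo $2\pi$ along this path.
It is therefore constant, and
$-\Im\Tr\log G=-\Im\Tr\log(T-\ii)=\Tr\theta(T)$. This proves \eqref{eq:count}.
\end{proof}

\begin{lemma}[the constant profile]\label{lem:reference}
Let $E_0\in(1-\sqrt y,1+\sqrt y)$, and put
\begin{gather*}
a:=\frac{E_0^2-1+y}{d_y(E_0)},\qquad b:=\frac{E_0^2+1-y}{d_y(E_0)},\\
v_1:=\frac{a+b}{E_0(1+a^2)},\qquad v_2:=\frac{a+b}{E_0(1+b^2)},\qquad
D_0:=\frac\pi2pE_0\rho_y(E_0).
\end{gather*}
Then $a+b>0$, and
\begin{gather}
\frac1{1+a^2}=v_1v_2,\qquad\frac1{1+b^2}=yv_1v_2,\label{eq:ref1}\\
pb+qa=(1+ab)D_0,\qquad
p\theta(a)+q\theta(b)-D_0=\pi p\,\nu_y((E_0,\infty)).\label{eq:ref2}
\end{gather}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:boundary} to the profile $s_{ij}=1/q$ at $E_0$, which is
good because $\rho_y$ is continuous and positive there. Both blocks of
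$\cS(Z)$ are scalar for every $Z$. Hence $T=aI_p\oplus bI_q$ and
$V=v_1I_p\oplus v_2I_q$ for some numbers $a,b,v_1,v_2$, which we now identify.

The equations \eqref{eq:K} give \eqref{eq:ref1} and the stated formulas for
$v_1,v_2$. It follows that $a+b>0$, $1+a^2=y(1+b^2)$, and
$(a+b)^2=E_0^2(1+b^2)$. Consequently $b-a=(1-y)(a+b)/E_0^2$, and solving gives
the stated $a$ and $b$. Finally, put $\omega:=p/(1+a^2)=q/(1+b^2)$. By
\eqref{eq:dens}, $D_0=\omega(a+b)$, while $pb+qa=\omega(a+b)(1+ab)$. The last
identity in \eqref{eq:ref2} is \eqref{eq:count}.
\end{proof}

\section{Proof of the comparison theorem}\label{sec:compare}

By Lemma~\ref{lem:boundary}, we have to bound $\Tr TB$ when the value of
$\Tr\theta(T)-\Tr TB$ is given. The following two functions come from the
Lagrange multipliers of that problem. For real $a,b$ with $a+b>0$, let
\begin{align*}
L_1(t)&:=(1+t^2)\bigl[b+(ab-1)(\theta(t)-\theta(a))\bigr]-(ab+1)t+a-b,\\
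L_2(t)&:=(1+t^2)\bigl[a+(ab-1)(\theta(t)-\theta(b))\bigr]-(ab+1)t+b-a.
\end{align*}
These functions can take negative values, so a pointwise bound will not be
enough. The positivity of $V$ in \eqref{eq:K} will let us offset the negative
values in one block against positive values in the other.

\begin{lemma}[properties of $L_1$ and $L_2$]\label{lem:L}
There are $\gamma,c,C>0$ such that the following hold, as do the statements
obtained by exchanging $(L_1,a)$ and $(L_2,b)$:
\begin{enumerate}
\item $L_1(t)+L_2(-t)=\gamma(1+t^2)$ for all $t$, and $\gamma\ge c$.
\item $L_1(a)=L_1'(a)=0$, and $|L_1(t)|\le C(t-a)^2$ for all $t$.
\item $L_1$ is convex on $[a,\infty)$, and $L_1(t)\ge c(t-a)^2$ for $t\ge-b$.
\end{enumerate}
The constants $c,C$ can be chosen uniformly for $(a,b)$ in any compact subset
of $\{a+b>0\}$.
\end{lemma}

\begin{proof}
Let $\phi:=\pi-\theta(a)-\theta(b)=\arctan a+\arctan b\in(0,\pi)$. Since
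$\theta(-t)=\pi-\theta(t)$, the identity in (1) holds with
\[ \gamma=a+b+(ab-1)\phi=\sqrt{(1+a^2)(1+b^2)}\,(\sin\phi-\phi\cos\phi)>0. \]
Direct computation gives $L_1(a)=0$ and
\begin{align*}
L_1'(t)&=2t\bigl[b+(ab-1)(\theta(t)-\theta(a))\bigr]-2ab,\\
L_1''(t)&=2b+2(ab-1)\Bigl(\theta(t)-\theta(a)-\frac t{1+t^2}\Bigr),\\
L_1'''(t)&=\frac{4(1-ab)}{(1+t^2)^2}.
\end{align*}
Thus $L_1'(a)=0$ and $L_1''$ is bounded, which proves (2).

Suppose that $ab>1$. Then $a>0$ and $\theta(a)\le1/a$. As $L_1''$ is
decreasing,
\[ L_1''(t)\ge2b-2(ab-1)\theta(a)\ge2/a\qquad\text{for all $t$,} \]
and (3) follows.

Suppose instead that $ab\le1$. Then $L_1''$ is nondecreasing, and
$L_1''(a)=2(a+b)/(1+a^2)>0$. So $L_1$ is convex on $[a,\infty)$. Moreover,
\[ \frac{L_1(t)}{(t-a)^2}=\int_0^1(1-s)L_1''(a+s(t-a))\,ds \]
is nondecreasing in $t$. By (1) and $L_2(b)=0$, its value at $t=-b$ is
$\gamma(1+b^2)/(a+b)^2$. This proves (3). The explicit bounds above give the
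uniformity.
\end{proof}

\begin{lemma}[density bound with a remainder]\label{lem:density}
Let $X$ be nondegenerate, let $E$ be good with $0<\nu_X([0,E])<1$, and put
$E_0:=Q_y(\nu_X([0,E]))$. Take $T,B$ from Lemma~\ref{lem:boundary} and $a,b$
from Lemma~\ref{lem:reference}, and let $T^0:=aI_p\oplus bI_q$. Then
\[ E_0\rho_y(E_0)-E\rho(E)\ge\frac cp\Tr\bigl[(T-T^0)^2B\bigr]\ge0, \]
where $c>0$ is uniform for $(a,b)$ in compact subsets of $\{a+b>0\}$.
\end{lemma}

\begin{proof}
Diagonalize each block of $T$, and write $T=\sum_jt_jP_j$ with mutually
orthogonal rank-one projections $P_j\in\cA$ that sum to $I$. Let $J_1$ and
$J_2$ be the sets of indices belonging to the two blocks. Put
\[ \omega_j:=\frac1{1+t_j^2},\qquad c_{jk}:=\Tr P_j\cK(P_k). \]
Then $c_{jk}=c_{kj}\ge0$, and $c_{jk}=0$ if $j$ and $k$ belong to the same
block. From \eqref{eq:K} and $EV>0$ we obtain
\begin{equation}\label{eq:markov}
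\sum_kc_{jk}=\omega_j,\qquad-t_j\le\sum_k\frac{c_{jk}}{\omega_j}\,t_k.
\end{equation}
In particular, $\sum_{J_1}\omega_j=\sum_{J_2}\omega_j$.

Let $D:=\Tr TB$ and
\[ \Lambda:=\sum_{j\in J_1}\omega_jL_1(t_j)+\sum_{j\in J_2}\omega_jL_2(t_j). \]
The terms $\pm(a-b)$ cancel in this sum, so
\[ \Lambda=pb+qa+(ab-1)\bigl[\Tr\theta(T)-p\theta(a)-q\theta(b)\bigr]
-(ab+1)D. \]
By the choice of $E_0$, \eqref{eq:count}, and \eqref{eq:ref2}, the bracket
equals $D-D_0$. Using \eqref{eq:ref2} once more and then \eqref{eq:dens},
we get
\begin{equation}\label{eq:Lambda}
\Lambda=2(D_0-D)=\pi p\bigl(E_0\rho_y(E_0)-E\rho(E)\bigr).
\end{equation}

It remains to bound $\Lambda$ from below. By Lemma~\ref{lem:L}, the functions
\[ \Phi_1(t):=L_1(\max\{t,a\}),\qquad\Phi_2(t):=L_2(\max\{t,b\}) \]
are convex and nondecreasing. Jensen's inequality and \eqref{eq:markov} give
\begin{equation}\label{eq:jensen}
\sum_{j\in J_1}\omega_j\Phi_2(-t_j)
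\le\sum_{j\in J_1}\sum_{k\in J_2}c_{jk}\Phi_2(t_k)
=\sum_{k\in J_2}\omega_k\Phi_2(t_k),
\end{equation}
and the same holds with the subscripts $1$ and $2$ exchanged. Since $-b<a$,
\[ U_1(t):=L_1(t)-\Phi_1(t)+\Phi_2(-t)=
\begin{cases}
0&\text{if $t\ge a$,}\\
L_1(t)&\text{if $-b\le t\le a$,}\\
\gamma(1+t^2)&\text{if $t\le-b$.}
\end{cases} \]
Thus $U_1\ge0$, and $U_1(t)\ge c(t-a)^2$ for $t\le a$. Define $U_2$
symmetrically. Let $t_j^0$ be $a$ for $j\in J_1$ and $b$ for $j\in J_2$.
By \eqref{eq:jensen} and its counterpart,
\[ \Lambda\ge\sum_{j\in J_1}\omega_jU_1(t_j)+\sum_{j\in J_2}\omega_jU_2(t_j)
\ge c\sum_{t_j\le t_j^0}\omega_j(t_j-t_j^0)^2. \]
On the other hand, parts (2) and (3) of Lemma~\ref{lem:L} give
\[ c\sum_{t_j>t_j^0}\omega_j(t_j-t_j^0)^2
\le\Lambda+C\sum_{t_j\le t_j^0}\omega_j(t_j-t_j^0)^2. \]
Together these show that $\sum_j\omega_j(t_j-t_j^0)^2$ is at most a constant
times $\Lambda$. In view of \eqref{eq:Lambda}, the lemma is proved.
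\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
By \eqref{eq:perturb}, we may assume that $X$ is nondegenerate. Then
$F(x):=\nu_X([0,x])$ is Lipschitz. On the open interval where $0<F<1$, the
function $h:=Q_y\circ F$ is positive and locally Lipschitz, and
\begin{equation}\label{eq:derivative}
\frac d{dx}\log\frac x{h(x)}
=\frac1x\biggl(1-\frac{x\rho(x)}{h(x)\rho_y(h(x))}\biggr)
\qquad\text{for a.e.\ $x$.}
\end{equation}
The right side is positive where $\rho=0$, and it is nonnegative at good points
by Lemma~\ref{lem:density}. So $x/h(x)$ is nondecreasing. Its value at
$x=Q_X(u)$ is $r_X(u)$.
\end{proof}

\section{Proof of necessity}\label{sec:nec}

In this section and the next, we fix $0<y_0\le1$ and $0<u<v<1$, and $X$ is a
semicircular matrix of aspect ratio $y\ge y_0$. Positive constants $c,C$ and
implicit constants depend only on $y_0,u,v$, and may change from line to line.
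Note that $N\le Cp$.

If $\mathcal T$ is a symmetric completely positive map on $\cA$ and $Z=Z^*$,
the Kadison--Schwarz inequality says that
$\mathcal T(Z)^2\le\|\mathcal T(I)\|\mathcal T(Z^2)$. Taking traces, we get
\begin{equation}\label{eq:KS}
\|\mathcal T(Z)\|_2^2\le\|\mathcal T(I)\|\Tr\bigl[Z^2\mathcal T(I)\bigr].
\end{equation}

\begin{lemma}[a small increment forces regularity]\label{lem:nec}
Suppose that $0<\delta\le c$ and
\[ r_X(v)-r_X(u)\le\delta,\qquad|r_X(u)-1|\le\sqrt\delta. \]
Then $\irr(X)\le C\delta$. If $X=X_S$, a diagonal projection achieves this
bound in \eqref{eq:irr_X}. If $S$ is also symmetric, then $\irr(S)\le C\delta$.
\end{lemma}

\begin{proof}
For small $\kappa$, the matrix $X^\kappa$ of \eqref{eq:perturb} satisfies the
hypothesis with $4\delta$ in place of $\delta$. The bracket in
\eqref{eq:irr_X} converges uniformly in $\Pi$ as $\kappa\to0$, and $X_S^\kappa$
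has the covariance map of the profile $(s_{ij}+\kappa)$. So for all three
claims we may assume that $X$ is nondegenerate.

\emph{Step 1: choice of a point.}
The integral of \eqref{eq:derivative} over $[Q_X(u),Q_X(v)]$ equals
$\log(r_X(v)/r_X(u))\le2\delta$. By Theorem~\ref{thm:compare}, the integral of
$1/x$ over this interval is at least $\log(Q_y(v)/Q_y(u))\ge c$. Hence the
expression in parentheses in \eqref{eq:derivative} is at most $C\delta<1$ on a
subset of positive measure. There $\rho>0$, so the subset contains a good
point $E$.

Put $E_0:=h(E)\in[Q_y(u),Q_y(v)]$. As $x/h(x)$ is monotone, we have
$E/E_0=1+O(\sqrt\delta)$. By the formulas of Lemma~\ref{lem:reference}, $(a,b)$
lies in a compact subset of $\{a+b>0\}$ determined by $y_0,u,v$, and
$c\le v_1,v_2\le C$. Lemma~\ref{lem:density} now gives
\begin{equation}\label{eq:T_close}
\Tr\bigl[(T-T^0)^2B\bigr]\le C\delta p.
\end{equation}

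\emph{Step 2: $V$ and $B$ are nearly scalar on each block.}
Let $V^0:=v_1I_p\oplus v_2I_q$ and $B^0:=(I+(T^0)^2)^{-1}$. By
\eqref{eq:ref1}, $B^0=v_1v_2R$. We claim that
\begin{equation}\label{eq:V_close}
\|B-B^0\|_2^2+\|V-V^0\|_2^2\le C\delta p.
\end{equation}
The functions $f(t)=1/(1+t^2)$ and $f(t)=(t+b)/(1+t^2)$ are bounded and
Lipschitz, so both satisfy
\begin{equation}\label{eq:f}
|f(t)-f(a)|^2\le C\frac{(t-a)^2}{1+t^2}.
\end{equation}
With \eqref{eq:T_close}, this bounds the first block of $B-B^0$. Next, the
first block of $\cK(T^0)$ is $bB_1$, so \eqref{eq:K} gives
\[ EV_1=(T_1+b)B_1+\cK(T-T^0)_1. \]
By \eqref{eq:f}, the first term on the right is within $C\sqrt{\delta p}$ of
$E_0v_1I_p$ in the norm $\|\cdot\|_2$. Since $\cK(I)=B\le I$, the bounds
\eqref{eq:KS} and \eqref{eq:T_close} show that the second term has norm at most
$C\sqrt{\delta p}$. Dividing by $E=E_0(1+O(\sqrt\delta))$, we obtain the
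required bound on $V_1-v_1I_p$. The second blocks are treated in the same way,
and \eqref{eq:V_close} follows.

\emph{Step 3: the projection.}
Let $\Pi$ be the spectral projection of $V-V^0$ onto the eigenvalues of
absolute value at most $\min\{v_1,v_2\}/2$. As $V^0$ is central in $\cA$, the
projection $\Pi$ commutes with $V$. We have
\[ \rank(I-\Pi)\le C\delta p,\qquad c\Pi\le V\Pi\le C\Pi. \]
The first identity in \eqref{eq:K} reads $\cS(V)=V^{-1/2}BV^{-1/2}$. Together
with \eqref{eq:V_close}, it yields
\begin{equation}\label{eq:SV}
\|\Pi\cS(V)\Pi\|\le C,\qquad
\bigl\|\Pi\cS(V)\Pi-(V^0)^{-1}B^0\Pi\bigr\|_2^2\le C\delta p.
\end{equation}
We now replace $V$ by $V^0\Pi$ in \eqref{eq:SV}, using
\[ V=V^0\Pi+(V-V^0)\Pi+V(I-\Pi). \]
Since $\Pi\le CV$, we have $\|\Pi\cS(\Pi)\Pi\|\le C$. So \eqref{eq:KS}, applied
to $\mathcal T(Z)=\Pi\cS(\Pi Z\Pi)\Pi$, gives
\[ \bigl\|\Pi\cS((V-V^0)\Pi)\Pi\bigr\|_2^2\le C\delta p. \]
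The matrix $M:=\Pi\cS(V(I-\Pi))\Pi$ satisfies $0\le M\le\Pi\cS(V)\Pi\le CI$.
By the symmetry of $\cS$,
\[
\begin{split}
\Tr M=\Tr\bigl[V(I-\Pi)\cS(\Pi)\bigr]
&\le C\Tr\bigl[V(I-\Pi)\cS(V)\bigr]\\
&=C\Tr\bigl[(I-\Pi)B\bigr]\le C\delta p.
\end{split}
\]
Hence $\|M\|_2^2\le C\delta p$ as well, and therefore
\[ \bigl\|\Pi\cS(V^0\Pi)\Pi-(V^0)^{-1}B^0\Pi\bigr\|_2^2\le C\delta p. \]
With $\widehat V:=v_2I_p\oplus v_1I_q$, we have
$\cS(V^0\Pi)=\widehat V\cS(\Pi)$ and $(V^0)^{-1}B^0=\widehat VR$. Thus
$\|\Pi(\cS(\Pi)-R)\Pi\|_2^2\le C\delta p$, which proves $\irr(X)\le C\delta$.

If $X=X_S$, then $V$ and $\Pi$ are diagonal. If $S$ is symmetric, then also
$V_1=V_2$ and $v_1=v_2$. In that case both blocks of $\Pi$ project onto the
same set $K$ of coordinates, and we use this set in \eqref{eq:irr_S}.
\end{proof}

\section{Proof of sufficiency}\label{sec:suff}

Because $r_X$ is monotone, two moments are enough to control it.

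\begin{lemma}[regularity forces a small increment]\label{lem:suff}
If $\delta:=\irr(X)\le c$, then there is $\sigma>0$ such that
\[ |\sigma-1|\le\sqrt\delta\qquad\text{and}\qquad
\sup_{u\le w\le v}|r_X(w)-\sigma|\le C\delta. \]
\end{lemma}

\begin{proof}
Let $\Pi$ attain the minimum in \eqref{eq:irr_X}, and consider the $p\times q$
semicircular matrix $X':=\Pi_1X\Pi_2$. Its covariance map sends $I$ to
$Z:=\Pi\cS(\Pi)\Pi$, and
\[ \|Z-R\|_2^2=\|\Pi(\cS(\Pi)-R)\Pi\|_2^2+\|R(I-\Pi)\|_2^2\le\delta p. \]
Let $m_k$ be the $k$th moment of $\nu_{X'}$. Summing over noncrossing pairings
gives
\[ pm_2=\Tr Z_1=\Tr Z_2,\qquad pm_4=\Tr Z_1^2+\Tr Z_2^2. \]
So $Z-m_2R$ is orthogonal to $R$. Since $\|R\|_2^2=(1+y)p$, we find
\begin{equation}\label{eq:moments}
|m_2-1|\le\sqrt\delta,\qquad
m_4-(1+y)m_2^2=\frac1p\|Z-m_2R\|_2^2\le\delta.
\end{equation}
Put $\sigma:=\sqrt{m_2}$. Then $|\sigma-1|\le\sqrt\delta$, and we may assume
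$m_2\ge1/2$.

Let $\lambda:=Q_y^2$, extended continuously to $[0,1]$, and
$f:=r_{X'}^2/m_2$. With integrals taken over $(0,1)$, we have
$\int\lambda=\int\lambda f=1$ and $\int\lambda^2=1+y$. By \eqref{eq:moments},
\[ 2\int\lambda^2(f-1)\le\int\lambda^2(f^2-1)
=\frac{m_4}{m_2^2}-(1+y)\le4\delta. \]
By Theorem~\ref{thm:compare}, $f$ is nondecreasing. Choose $w_0\in[0,1]$ such
that $f\le1$ to the left of $w_0$ and $f\ge1$ to the right. Subtracting
$\lambda(w_0)\int\lambda(f-1)=0$, we get
\begin{equation}\label{eq:crossing}
\int\lambda\,|\lambda-\lambda(w_0)|\,|f-1|\le2\delta.
\end{equation}
Let $u':=u/2$ and $v':=(1+v)/2$. If $f(v')>1$, then $w_0\le v'$, and the left
side of \eqref{eq:crossing} is at least
$(f(v')-1)\int_{v'}^1\lambda(\lambda-\lambda(v'))$. If $f(u')<1$, then
$w_0\ge u'$, and it is at least
$(1-f(u'))\int_0^{u'}\lambda(\lambda(u')-\lambda)$. Both integrals are positive
and continuous in $y\in[y_0,1]$. Hence $|f-1|\le C\delta$ on $[u',v']$, and so
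\begin{equation}\label{eq:trimmed}
Q_{X'}(w)=(\sigma+O(\delta))Q_y(w)\qquad\text{for $u'\le w\le v'$.}
\end{equation}

The Hermitian dilations of $X$ and $X'$ are $H$ and $\Pi H\Pi$. Their
difference has rank at most $2\rank(I-\Pi)\le2\delta p$, as measured by
$\Tr\otimes\,\tau$. The rank inequality, whose proof by counting dimensions is
valid in a finite von Neumann algebra, shows that the distribution functions of
$\nu_X$ and $\nu_{X'}$ differ by at most $2\delta$. Therefore
\[ Q_{X'}(w-2\delta)\le Q_X(w)\le Q_{X'}(w+2\delta)
\qquad\text{for $u\le w\le v$.} \]
On $[u',v']$, the function $Q_y$ is Lipschitz and bounded away from zero,
uniformly in $y\in[y_0,1]$. The lemma now follows from \eqref{eq:trimmed}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
If $r_X(v)-1$ is small, the lower bound follows from Lemma~\ref{lem:nec} by
letting $\delta$ decrease to $r_X(v)-1$. Otherwise it follows from
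$\irr(X)\le1+1/y_0$. If $\irr(X)$ is small, the upper bound follows from
Lemma~\ref{lem:suff}. Otherwise it holds because the minimum is at most $1$.
\end{proof}

\section{Counting eigenvalues in one interval}\label{sec:interval}

We first prove \eqref{eq:interval} for semicircular matrices, where there is no
error term. If $S$ is symmetric, then $\irr(X_S)\le2\irr(S)$, since a set $K$
gives a diagonal projection with two equal blocks.

\begin{lemma}[mass of an interval]\label{lem:interval}
Let $0<x_1<x_2$ and $x_1^2+x_2^2=4$. There are $c,C>0$, depending only on
$x_1$, such that every square semicircular matrix $X$ satisfies
\[ c\irr(X)\le\nu_1([x_1,x_2])-\nu_X([x_1,x_2])\le C\irr(X). \]
If $X=X_S$ with $S$ symmetric, the same holds with $\irr(S)$ in place of
$\irr(X)$.
\end{lemma}

\begin{proof}
Denote the middle expression by $\Delta$. Let $k:=x_2/x_1$, and put
$\psi(s):=\nu_1([s,ks])$ for $0\le s\le2$. Then
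\[ \pi\psi'(s)=k\sqrt{(4-k^2s^2)_+}-\sqrt{4-s^2}. \]
This is positive on $[0,x_1)$ and negative on $(x_1,2)$, and
$\pi\psi''(x_1)=k^{-1}-k^3<0$. So
\begin{equation}\label{eq:psi}
c(s-x_1)^2\le\psi(x_1)-\psi(s)\le C(s-x_1)^2\qquad\text{for $0\le s\le2$.}
\end{equation}

Let $w_1:=\nu_X([0,x_1))$ and $w_2:=\nu_X([0,x_2])$. For the lower bound we may
assume $w_1<w_2$, since the irregularities are bounded. Extend $Q_1$
continuously to $[0,1]$, and put $s_l:=Q_1(w_l)$ for $l=1,2$. On $(w_1,w_2)$ we
have $x_1\le Q_X\le x_2$. Letting $w$ tend to the two endpoints and using
Theorem~\ref{thm:compare}, we see that $s_1>0$ and
\begin{equation}\label{eq:squeeze}
\frac{x_1}{s_1}\le r_X(w)\le\frac{x_2}{s_2}\qquad\text{for $w_1<w<w_2$.}
\end{equation}
In particular $s_2\le ks_1$. As $\nu_X([x_1,x_2])=\nu_1([s_1,s_2])$, we have
\[ \Delta=\bigl(\psi(x_1)-\psi(s_1)\bigr)+\nu_1([s_2,ks_1]), \]
and both terms are nonnegative. It is enough to treat small $\Delta$. Then
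$|s_1-x_1|\le C\sqrt\Delta$ by \eqref{eq:psi}. So $ks_1$ stays away from $2$,
and $0\le ks_1-s_2\le C\Delta$. Fix $u,v$ with
$\nu_1([0,x_1])<u<v<\nu_1([0,x_2])$. For small $\Delta$ they lie in
$(w_1,w_2)$, and \eqref{eq:squeeze} gives
\[ r_X(v)-r_X(u)\le C\Delta,\qquad|r_X(u)-1|\le C\sqrt\Delta. \]
Lemma~\ref{lem:nec} yields the lower bound in both versions.

For the upper bound we may assume that $\delta:=\irr(X)$ is small. Apply
Lemma~\ref{lem:suff} on a fixed compact subinterval of $(0,1)$ that contains
$\nu_1([0,x_1])$ and $\nu_1([0,x_2])$ in its interior. On this interval
$Q_X=(\sigma+O(\delta))Q_1$. Since $\nu_X([x_1,x_2])$ is the Lebesgue measure
of $\{w:x_1\le Q_X(w)\le x_2\}$, we get
\[ \nu_X([x_1,x_2])\ge\psi(x_1/\sigma)-C\delta\ge\psi(x_1)-C\delta. \]
The last step uses \eqref{eq:psi} and $|\sigma-1|\le\sqrt\delta$.
\end{proof}

The next lemma is proved in Appendix~\ref{app:reduct}.

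\begin{lemma}[reduction to semicircular matrices]\label{lem:reduct}
\leavevmode
\begin{enumerate}
\item In the setting of Theorem~\ref{thm:interval}, let $X_n:=X_{S_n}$. For
every continuous $f$ on $\R$ that vanishes at infinity,
\[ \int f\,d\E\mu_{W_n}-\int\frac{f(x)+f(-x)}2\,\nu_{X_n}(dx)\to0. \]
\item In the setting of Corollary~\ref{cor:mp}, we have
$\int f\,d\E\nu_{Y_n}-\int f\,d\nu_{X_n}\to0$ for every continuous $f$ on
$[0,\infty]$.
\end{enumerate}
\end{lemma}

We also note that Theorem~\ref{thm:compare} passes to limits. Suppose that
$\nu_{X_n}\tto\nu$ on $[0,\infty]$ and that the aspect ratios tend to $y>0$.
Then $r_{X_n}\to Q_\nu/Q_y$ at every continuity point of $Q_\nu$. By left
continuity, $Q_\nu/Q_y$ is nondecreasing on all of $(0,1)$. It follows that
$\nu$ has no atom in $(0,\infty)$, because an atom would make this ratio
strictly decreasing on an interval.

\begin{proof}[Proof of Theorem~\ref{thm:interval}]
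Let $X_n:=X_{S_n}$. Every subsequence of $(\nu_{X_n})_{n\in\N}$ has a further
subsequence that converges on $[0,\infty]$, and its limit has no atom at $1$ or
$\sqrt3$. So Lemma~\ref{lem:reduct} implies
\[ \E\mu_{W_n}([1,\sqrt3])-\frac12\nu_{X_n}([1,\sqrt3])\to0. \]
Since $\nu_1([1,\sqrt3])=1/3$, Lemma~\ref{lem:interval} gives
\eqref{eq:interval}.

Clearly (1) implies (2), and (2) implies (3) by \eqref{eq:interval}. If (3)
holds, then $\irr(X_n)\to0$. Lemma~\ref{lem:suff} then gives
$Q_{X_n}\to Q_1$ on $(0,1)$. Hence $\nu_{X_n}\tto\nu_1$, and (1) follows from
Lemma~\ref{lem:reduct}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mp}]
By Lemma~\ref{lem:reduct}, $\E\nu_{Y_n}$ and $\nu_{X_n}$ have the same limits
along subsequences. This gives the monotonicity of $Q_\nu/Q_y$. As above,
(3) implies (1) by Lemma~\ref{lem:suff}, and (1) implies (2).

Assume (2) at the points $x_1<x_2$, and let $w_l:=\nu_y([0,x_l])$. It suffices
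to prove (3) along any subsequence on which $\E\nu_{Y_n}$ converges, say to
$\nu$. By the portmanteau theorem, $\nu([0,x_1))\le w_1$ and
$\nu([0,x_2])\ge w_2$. Thus $Q_\nu(w)\ge Q_y(w_1)$ for all $w>w_1$, and
$Q_\nu(w_2)\le Q_y(w_2)$. Monotonicity forces $Q_\nu=Q_y$ on $(w_1,w_2)$.
For any $u<v$ in this interval, $r_{X_n}(u)$ and $r_{X_n}(v)$ therefore tend
to $1$. Lemma~\ref{lem:nec} gives (3), with diagonal projections in case (a).
\end{proof}

\appendix
\section{A resolvent estimate for arbitrary variances}\label{app:resolvent}

The row sums of $S_n$ may diverge at any rate, so we need an estimate that does
not involve them. We measure the error by a function of the hyperbolic
distance. This device was used for random operators on trees by Froese,
Hasler, and Spitzer \cite{FHS07}.

\begin{lemma}[uniform resolvent estimate]\label{lem:resolvent}
Let $W=(w_{jk})$ be a random Hermitian matrix with zero diagonal and
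independent centered entries above the diagonal, all bounded by $\eps$ in
absolute value. Put $s_{jk}:=\E|w_{jk}|^2$. Let $\eta>0$, and suppose that the
positive numbers $g_j$ satisfy $1/g_j=\eta+\sum_ks_{jk}g_k$. Then
\[ \max_j\E\bigl|\bigl((\eta+\ii W)^{-1}\bigr)_{jj}-g_j\bigr|^2
\le\frac{C\eps^2}{\eta^4} \]
for a universal constant $C$.
\end{lemma}

\begin{proof}
By scaling, take $\eta=1$. Let $\Gamma:=(1+\ii W)^{-1}$. Then $\|\Gamma\|\le1$
and $\Re\Gamma=\Gamma^*\Gamma>0$. Since also $g_j\le1$, we may assume that
$\eps$ is smaller than a universal constant. Define
\[ h_j:=\frac{|\Gamma_{jj}-g_j|^2}{g_j\Re\Gamma_{jj}}
=g_j\frac{|1/\Gamma_{jj}-1/g_j|^2}{\Re(1/\Gamma_{jj})}. \]
These are bounded random variables, and $|\Gamma_{jj}-g_j|^2\le h_j$. So it
suffices to show that $\E h_j\le C\eps^2$.

Fix $j$. Let $x$ be the $j$th column of $W$. Define $\Gamma'$ like $\Gamma$,
but with the $j$th row and column of $W$ set to zero. Write $\E'$ for the
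expectation over $x$ alone, and put
\[ \xi:=x^*\Gamma'x,\quad m':=\E'\xi=\sum_ks_{jk}\Gamma'_{kk},\quad
\zeta:=\xi-m',\quad A:=1+\Re m'. \]
Note that $A\ge1$ and $A+\Re\zeta=1+\Re\xi\ge1$. The Schur complement formula
gives $1/\Gamma_{jj}=1+\xi$. Hence
\begin{equation}\label{eq:hj}
h_j=g_j\frac{|d+\zeta|^2}{A+\Re\zeta},\qquad
\text{where }d:=m'-\sum_ks_{jk}g_k.
\end{equation}

\emph{Step 1: the size of $\zeta$.}
We claim that $\E'|\zeta|^4\le C\eps^4A^2$. For independent centered vectors
$u_k$ in a Hilbert space, expanding the fourth power gives
\begin{equation}\label{eq:fourth}
\E\Bigl\|\sum_ku_k\Bigr\|^4
\le3\Bigl(\sum_k\E\|u_k\|^2\Bigr)^2+\sum_k\E\|u_k\|^4.
\end{equation}
The $k$th column of $\Gamma'$ has squared norm $\Re\Gamma'_{kk}\le1$, and
$\sum_ks_{jk}\Re\Gamma'_{kk}\le A$. So \eqref{eq:fourth} yields
\[ \E'\Bigl|\sum_k(|x_k|^2-s_{jk})\Gamma'_{kk}\Bigr|^4\le4\eps^4A^2,\qquad
\E'\|\Gamma'x\|^4\le4A^2. \]
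For the off-diagonal part of $\zeta$, let $\tilde x$ be an independent copy of
$x$, and include it in $\E'$. The decoupling inequality
\cite[Theorem 6.1.1]{Ver18}, whose proof is the same for complex variables,
and \eqref{eq:fourth} give
\[ \E'\Bigl|\sum_{k\ne l}\bar x_k\Gamma'_{kl}x_l\Bigr|^4
\le4^4\E'|\tilde x^*\Gamma'x|^4\le4^5\eps^4\E'\|\Gamma'x\|^4. \]
This proves the claim. Splitting according to whether $|\zeta|\le A/2$,
we obtain
\begin{equation}\label{eq:beta}
\beta:=\E'\frac{|\zeta|^2}{A+\Re\zeta}
\le\frac{2\E'|\zeta|^2}A+\frac{4\E'|\zeta|^4}{A^2}\le C\eps^2.
\end{equation}

\emph{Step 2: averaging over the column.}
Write $d+\zeta=d(A+\Re\zeta)/A+\zeta_0$, where $\zeta_0:=\zeta-d(\Re\zeta)/A$.
Both $\zeta$ and $\zeta_0$ have mean zero under $\E'$. Therefore
\begin{equation}\label{eq:average}
\begin{split}
\E'\frac{|d+\zeta|^2}{A+\Re\zeta}
&=\frac{|d|^2}A+\E'\frac{|\zeta_0|^2}{A+\Re\zeta}\\
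&\le\frac{|d|^2}A+2\beta+\frac{2\beta|d|^2}{A^2}
\le\frac{|d|^2}{A-2\beta}+2\beta.
\end{split}
\end{equation}

\emph{Step 3: a maximum principle.}
Let $m:=\sum_ks_{jk}\Gamma_{kk}$. The matrix $\Gamma-\Gamma'$ has rank at most
$2$ and norm at most $2$, so $|m-m'|\le4\eps^2$. For small $\eps$, this and
\eqref{eq:beta} give $A-2\beta\ge\Re m+1/2$. Since
$d=\sum_ks_{jk}(\Gamma_{kk}-g_k)+(m'-m)$, the Cauchy--Schwarz inequality gives
\[ \frac{|d|^2}{A-2\beta}
\le\sum_ks_{jk}\frac{|\Gamma_{kk}-g_k|^2}{\Re\Gamma_{kk}}+2|m'-m|^2
\le\sum_ks_{jk}g_kh_k+32\eps^4. \]
Combine this with \eqref{eq:hj} and \eqref{eq:average}, and take expectations.
As $g_j\sum_ks_{jk}g_k=1-g_j$, we get
\[ \E h_j\le(1-g_j)\max_k\E h_k+C\eps^2g_j. \]
For the index $j$ that maximizes $\E h_j$, this says $\E h_j\le C\eps^2$.
\end{proof}

\section{Reductions}\label{app:reduct}

\begin{proof}[Proof of Lemma~\ref{lem:reduct}]
A finite measure on $\R$ is determined by the integrals of $(\eta+\ii x)^{-1}$,
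$\eta>0$. By vague compactness, it is enough to compare these integrals for
each fixed $\eta$. If $M$ and $M'$ are Hermitian of size $n$, the resolvent
identity gives
\begin{equation}\label{eq:change}
\frac1n\bigl|\Tr(\eta+\ii M)^{-1}-\Tr(\eta+\ii M')^{-1}\bigr|
\le\min\biggl\{\frac{2\rank(M-M')}{n\eta},
\frac{\|M-M'\|_2}{\sqrt n\,\eta^2}\biggr\}.
\end{equation}
The same holds with $\Tr\otimes\,\tau$ in place of $\Tr$.

\emph{Proof of (1).}
We truncate as in \cite[Appendix B]{Chi21}. By \eqref{eq:lind}, there are
$\eps_n\in(0,1]$ with $\eps_n\to0$ and $\sum_{i,j}\P(|\w|>\eps_n)=o(n)$. Put
$\tilde w_{ij}:=\w\mathbf 1\{|\w|\le\eps_n\}$. Then
\[ \sum_{i,j}|\E\tilde w_{ij}|^2
\le2\sum_{i,j}\bigl|\E[\w;|\w|\le1]\bigr|^2
+2\sum_{i,j}\P(|\w|>\eps_n)=o(n). \]
Let $\widetilde W_n:=(\tilde w_{ij})$. Let $W_n'$ have zero diagonal and
off-diagonal entries $\tilde w_{ij}-\E\tilde w_{ij}$, and let $S_n'=(s'_{ij})$
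be its matrix of variances. We have
\[ \E\rank(W_n-\widetilde W_n)=o(n),\qquad
\|\widetilde W_n-W_n'\|_2^2\le n\eps_n^2+o(n)=o(n). \]
By \eqref{eq:change}, we may replace $W_n$ by $W_n'$. Also,
\[ \sum_{i,j}\bigl(\sqrt{s_{ij}}-\sqrt{s'_{ij}}\bigr)^2
\le\sum_{i,j}|s_{ij}-s'_{ij}|
\le n\eps_n^2+\sum_{i,j}\bigl(\P(|\w|>\eps_n)+|\E\tilde w_{ij}|^2\bigr), \]
which is $o(n)$. Building $X_{S_n}$ and $X_{S_n'}$ from the same circular
elements and applying \eqref{eq:change} to their dilations, we may also replace
$X_{S_n}$ by $X_{S'_n}$.

For $X_{S_n'}$, the matrix
$\ii G(\ii\eta)=(\mathrm{id}\otimes\tau)[\eta(\eta^2+H^2)^{-1}]$ is positive
and diagonal, with two equal blocks. Let $g_1,\ldots,g_n$ be the diagonal
entries of a block. By \eqref{eq:dyson} and \eqref{eq:traces},
\[ \frac1{g_j}=\eta+\sum_ks'_{jk}g_k,\qquad
\frac1n\sum_jg_j=\int\frac\eta{\eta^2+x^2}\,\nu_{X_{S'_n}}(dx). \]
The entries of $W_n'$ are bounded by $2\eps_n$, so Lemma~\ref{lem:resolvent}
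gives
\[ \frac1n\E\Tr(\eta+\ii W'_n)^{-1}-\frac1n\sum_jg_j\to0. \]
Since $\eta/(\eta^2+x^2)$ is the even part of $(\eta+\ii x)^{-1}$, this
proves (1).

\emph{Proof of (2).}
Let $\breve Y_n$ be the Hermitian dilation of $Y_n$, of size $p_n+q_n=O(p_n)$.
It has the eigenvalues $\pm\sigma_j$, where the $\sigma_j$ are the singular
values of $Y_n$, and $q_n-p_n$ further zeros. By \eqref{eq:traces}, the
distribution of the dilation of $X_n$ is related to $\nu_{X_n}$ in the same
way. Every continuous function on $[0,\infty]$ is a constant plus a function
vanishing at infinity. So it suffices to show that
\[ \E\Tr(\ii\eta-\breve Y_n)^{-1}-\Tr G(\ii\eta)=o(p_n), \]
where $G$ belongs to $X_n$.

In case (a), the matrix $\breve Y_n$ has independent entries above the
diagonal. The proof of (1) applies to it, with the $g_j$ now being all
$p_n+q_n$ diagonal entries of $\ii G(\ii\eta)$ for the truncated profile.

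In case (b), we use the estimate of Bandeira, Boedihardjo, and van Handel
\cite[Theorem 2.8 and Remark 2.6]{BBvH23}. In our notation it states that
\[ \bigl\|\E(\ii\eta-\breve Y_n)^{-1}-G(\ii\eta)\bigr\|
\le\frac{2\|\cS(I)\|\,\|\mathrm{Cov}(Y_n)\|}{\eta^5}. \]
The right side tends to $0$ by assumption.
\end{proof}

\end{document}
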